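\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Finv}{F_{\mathrm{inv}}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\hs}[1]{\Vert #1\Vert_{H^s}}

\begin{document}
\title{Width-free Koopman bounds:\\ Small condition numbers provably help generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a lower bound on the singular values of the weight matrices can reduce the sample complexity of a deep network exponentially. We consider leaky ReLU networks with $L$ hidden layers, arbitrary width, and square weight matrices of norm one, whose input is smoothed by Gaussian noise of level $\tau$. Let $\kappa$ bound the product of the condition numbers. For fixed $L\ge2$ and fixed small accuracy, the logarithm of the sample complexity is of order $\min\{\log(\kappa/\tau),\tau^{-2}\}$. For fixed $\kappa$, and in particular for orthogonal weights, the sample complexity is $\tau^{-2L+o(1)}$. Our main tool is a bound on the weighted Koopman operator of the whole network in a Gaussian Sobolev space. It is independent of the width and the input dimension, and it allows non-smooth activation functions. It also shows that, without smoothing, well-conditioned deep classifiers are agnostically learnable to accuracy $\varepsilon$ under Gaussian inputs in time $d^{\varepsilon^{-2-o(1)}}$, almost as fast as a single halfspace.
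\end{abstract}

\section{Introduction}
Norm-based analysis explains the generalization of a large network by the size of its weight matrices \citep{bartlett17,golowich18,shamir26}. For ReLU-type activation functions, the resulting bounds are free of the width only when the matrices are close to low rank. Yet networks with high-rank weights also generalize \citep{goldblum20}. \citet{hashimoto24} suggested a second mechanism. They wrote a network as a product of Koopman operators and obtained a bound with the determinants of the weight matrices in the denominator. This bound suggests two principles: orthogonal weights remove the dependence on the width, and small condition numbers improve generalization.

Neither principle follows from the bound. The width remains in the norm of the Koopman operator of the activation function. \citet{hashimoto25} estimated such a norm in their analysis of Gaussian-smoothed networks, and obtained $\alpha^{-d/2}$ per layer for the leaky ReLU with slope $\alpha$ and width $d$. Moreover, a determinant in an upper bound does not show that small singular values do any harm.

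In this paper, we prove both principles for the Gaussian-smoothed model. Let $L$ be the number of hidden layers, $n$ the number of samples, and $\tau$ the noise level. Let the inputs lie in the unit ball, let the weight matrices be square with norm one, and let $\kappa$ bound the product of their condition numbers. For the leaky ReLU, at every width,
\begin{equation}\label{eq:intro}
\text{Rademacher complexity}\le C_{L,\alpha}\,\kappa^{O(2^L)}\bigg(\frac{\log^{6L}n}{\tau^{2L}\,n}\bigg)^{1/(6L+2)}.
\end{equation}
The threshold $n\approx\tau^{-2L}$ is optimal, even for orthogonal weights. Without the constraint on the condition numbers, it becomes $\exp(\Theta(\tau^{-2}))$ for $L\ge2$.

The mechanism is as follows. A wide layer gains capacity by placing many neurons very close to the kink of the activation function. Well-conditioned layers carry the input noise to every neuron, which prevents this. A rank-deficient layer can filter the noise out. The difficulty is that the noise in a deep layer is far from Gaussian, and the set of neurons that matter depends on the same noise. We handle both by a Hardy inequality that reproduces itself from one layer to the next.

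The paper makes three contributions.
\begin{itemize}
\item We bound the weighted Koopman operator of a whole network independently of the width. The bound covers leaky ReLU networks, orthogonal MaxMin networks, and invertible ReLU residual networks (Subsection~\ref{sec:koop}).
\item We prove the bound~\eqref{eq:intro}, and a version for classification that involves neither a margin nor the norms of the weights. Lower bounds show that both the smoothing and the conditioning are necessary (Subsections~\ref{sec:upper} and~\ref{sec:lower}).
\item We give a polynomial-time approximation scheme for agnostically learning the unsmoothed classifiers, at any fixed depth and condition number, under Gaussian inputs (Section~\ref{sec:learn}).
\end{itemize}

\section{Related works}
\paragraph{Norm-based bounds}
The bounds of \citet{bartlett17}, \citet{golowich18}, and \citet{shamir26} grow polynomially in $d$ for orthogonal $d\times d$ matrices (Table~\ref{tab}). \citet{vardi22} showed that operator norms alone cannot give a width-free bound if the activation function has a kink. They also obtained width-free bounds for one hidden layer with suitable analytic activation functions, and for deep networks with power activation functions. These results use only upper bounds on singular values. Our results show that, for smoothed networks with kinks, the smallest singular values change the true complexity.

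\paragraph{Koopman-based bounds}
\citet{hashimoto24} work in Sobolev spaces of order above $d/2$, and \citet{hashimoto25} work in $L^2$ of the Lebesgue measure. Both bound each layer by a change of variables, which costs a $d$-dimensional Jacobian determinant. The former paper lists three problems that we address: treating non-smooth activation functions, evaluating their contribution, and analyzing the layers jointly. We use no change of variables in the hidden layers.

\paragraph{Noise and Gaussian analysis}
Gaussian smoothing of the input is the model behind noise augmentation and randomized smoothing \citep{cohen19}. \citet{pour22} control capacity by adding noise between the layers, whereas we add it only to the input. Dimension-free bounds on Gaussian surface area are known for halfspaces and their intersections \citep{klivans08} and for polynomial threshold functions \citep{kane11}. \citet{strichartz67} proved that the indicator of a halfspace is a multiplier of the Euclidean Sobolev spaces of order below $1/2$. Theorem~\ref{thm:koop} is a dimension-free counterpart for the decision regions of deep networks. Malliavin calculus gives related estimates for smooth nondegenerate functions \citep{watanabe93}, but it needs integrable second derivatives, which our networks lack.

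\begin{table}[t]
\centering
\caption{Sufficient sample sizes for orthogonal $d\times d$ weights, at fixed depth $L\ge2$ and fixed accuracy, up to logarithms. The norm-based bounds are stated for networks without biases.}\label{tab}
\begin{tabular}{c|c|c}
\hline
Source & Sample size & Model\\ \hline
\citet{bartlett17} & $d^2$ & Unsmoothed\\
\citet{golowich18} & $d^L$ & Unsmoothed\\
\citet{shamir26} & $d^2$ & Unsmoothed\\ \hline
\citet{hashimoto25} & contains the factor $\alpha^{-dL}$ & Smoothed\\
Kernel bound, Eq.~\eqref{eq:kernel} & $\exp(\tau^{-2})$ & Smoothed\\ \hline
This paper & $\tau^{-2L}$ (optimal) & Smoothed\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}
\subsection{Notation}
We write $\Vert\cdot\Vert$ for the Euclidean norm and the operator norm, and $W^*$ for the transpose of $W$. For a surjective matrix $W$, let $\cond(W)=\Vert W\Vert/\min_{\Vert v\Vert=1}\Vert W^*v\Vert$. The total variation of $g:\R\to\R$ is $V(g)$, and $\Vert g\Vert_{BV}=\sup|g|+V(g)$. We put $u_+=\max\{u,0\}$. The vectors $X$ and $Y$ are independent standard Gaussians, and $\Vert\phi\Vert_2^2=\E\Vert\phi(X)\Vert^2$. The letter $C$ denotes absolute constants, and $C_s$ denotes constants that depend only on $s$. Their values may change between occurrences.

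\subsection{Weighted Koopman operator}
For $z,\phi:\R^d\to\R$, the weighted Koopman operator $K_{z,\phi}$ sends $g:\R\to\R$ to $K_{z,\phi}\,g=\phi\cdot(g\circ z)$. We will take for $z$ the map from the input of the network to a single neuron.

\subsection{Gaussian Sobolev space}
Let $X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,Y$. The pair $(X,X_t)$ is exchangeable. The Ornstein--Uhlenbeck semigroup $P_t\phi(x)=\E[\phi(X_t)\mid X=x]$ is self-adjoint and multiplies Hermite polynomials of degree $k$ by $e^{-kt}$. For $0<s<1/2$ and scalar- or vector-valued $\phi$, set
\[
\cE_t(\phi)=\E\Vert\phi(X_t)-\phi(X)\Vert^2,\qquad
\hs{\phi}^2=\Vert\phi\Vert_2^2+\int_0^1\cE_t(\phi)\,t^{-1-s}\,dt,
\]
and let $H^s$ be the space on which this norm is finite. The squared norm is additive over the coordinates of $\phi$, and $\hs{W\phi}\le\Vert W\Vert\hs{\phi}$ for a constant matrix $W$. We also use the Gaussian Poincar\'e inequality $\operatorname{Var}\phi(X)\le\Vert\nabla\phi\Vert_2^2$ for scalar Lipschitz $\phi$.

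\subsection{Problem setting}
Fix $L\ge1$. A network with widths $d_0,\dots,d_L$ and $d_{L+1}=1$ is given by
\begin{equation}\label{eq:nn}
z_1(x)=W_1x+b_1,\qquad z_{j+1}(x)=W_{j+1}\sigma_j(z_j(x))+b_{j+1}\quad(j=1,\dots,L),\qquad f=z_{L+1}.
\end{equation}
Here $\sigma_j$ applies a function $\sigma_{j,k}:\R\to\R$ to the $k$th coordinate $z_{j,k}$. The biases are arbitrary.

For $\beta\ge1$, let $\cS(\beta)$ be the set of antiderivatives $\sigma$ of right-continuous functions $\sigma'$ with $|\sigma'|\le1$ and $V(\sigma')\le\beta$. This set is invariant under the rescaling $\sigma\mapsto\sigma(c\,\cdot)/c$ for $c>0$. Hence we can divide each $W_j$ by its norm, which changes $f$ only by a positive factor. Let $\Lambda\ge1$.

\begin{assumption}\label{as:1}
$\Vert W_j\Vert\le1$ and $\sigma_{j,k}\in\cS(\beta)$ for all $j$ and $k$.
\end{assumption}
\begin{assumption}\label{as:2}
$\Vert\nabla z_{j,k}(x)\Vert\ge1/\Lambda$ for almost every $x$, all $j\le L+1$, and all $k$.
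\end{assumption}

Let $F(\beta,\Lambda)$ be the set of networks of any widths that satisfy both assumptions. The Jacobian $J_j$ of $z_j$ satisfies, almost everywhere,
\begin{equation}\label{eq:chain}
J_1=W_1,\qquad J_{j+1}=W_{j+1}D_jJ_j,\qquad D_j=\operatorname{diag}\big(\sigma_{j,k}'\circ z_{j,k}\big)_k .
\end{equation}
Indeed, $\sigma_{j,k}$ is differentiable outside a countable set, and the gradient of a Lipschitz function vanishes almost everywhere on each of its level sets.

\begin{example}\label{ex:inv}
Let all $W_j$ be surjective with norm one, and let $|\sigma'_{j,k}|\ge\alpha>0$. By Eq.~\eqref{eq:chain}, Assumption~\ref{as:2} holds with $\Lambda=\alpha^{-L}\prod_j\cond(W_j)$. In particular, fix $\alpha\in(0,1)$ and the leaky ReLU $\sigma(u)=\max\{u,\alpha u\}$. Let $\Finv(\kappa)$ be the set of such networks with $d_0=\dots=d_L$, all $\Vert W_j\Vert=1$, and $\prod_{j\le L}\cond(W_j)\le\kappa$. Then $\Finv(\kappa)\subseteq F(1,\kappa\alpha^{-L})$. The class $\Finv(1)$ consists of the orthogonal networks. We write $\Finv(\infty)$ if no constraint is placed on the small singular values.
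\end{example}

\begin{example}\label{ex:res}
Networks with orthogonal weights, a unit output vector, and the MaxMin activation \citep{anil19} belong to $F(2,1)$. Next, consider $L$ residual blocks $h\mapsto h+V_j(U_jh+b_j)_+$ followed by a unit output vector \citep{behrmann19}. Suppose that $\Vert U_j\Vert\le1$, $\Vert V_j\Vert\le q<1$, and the rows of $U_j$ have norm at least $r>0$. After division by $2^{L+1}$, this network belongs to $F(1,2^{L+1}r^{-1}(1-q)^{-L})$. Appendix~\ref{ap:ex} verifies both claims.
\end{example}

For $0<\tau\le1$ and a final transformation $g:\R\to[0,1]$, the \emph{smoothed model} is
\[
x\mapsto\E\,g(f(x+\tau X)).
\]
For a class $F$ of networks and $0<\rho\le1$, let $F^{\tau}_\rho$ be the class of smoothed models with $f\in F$ and the ramp $g_\rho(u)=\min\{1,u_+/\rho\}$. Let $F^\tau_{\mathrm{mon}}$ be the larger class in which $g$ ranges over all nondecreasing functions with values in $[0,1]$.

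\section{Width-free bound of Rademacher complexity}
For $\mathbf x=(x_1,\dots,x_n)$ and independent uniform signs $\xi_i$, let
$\hat R_n(\mathbf x,G)=\frac1n\E\sup_{h\in G}\sum_i\xi_ih(x_i)$.
We first bound the Koopman operator, then bound $\hat R_n$ from above, and finally bound it from below. All proofs are in Appendix~\ref{ap:proofs}.

\subsection{Bound for the Koopman operator of the whole network}\label{sec:koop}
\begin{theorem}[First Main Theorem]\label{thm:koop}
Let $0<s<1/2$ and $\Gamma_s=(C_s\beta\Lambda)^{3\cdot2^L/(1-2s)}$. For every network in $F(\beta,\Lambda)$, every $j\le L+1$, and every neuron $z=z_{j,k}$,
\begin{align}
\hs{K_{z,\phi}\,g}&\le\Gamma_s\hs{\phi}\Vert g\Vert_{BV},\label{eq:koop}\\
\big\Vert\,|z-a|^{-s}\phi\,\big\Vert_2&\le\Gamma_s\hs{\phi},\label{eq:hardy}\\
\hs{J_j\Phi}&\le\Gamma_s\hs{\Phi}.\label{eq:jac}
\end{align}
Here $g$ is any function of bounded variation, $a\in\R$, and $\phi,\Phi\in H^s$ take values in $\R$ and $\R^{d_0}$, respectively.
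\end{theorem}

The range of $s$ in Eq.~\eqref{eq:koop} is optimal, since the indicator of a halfspace has $\cE_t\asymp\sqrt t$. The three inequalities are proved together. Regularity of the Jacobian of a layer gives the Hardy inequality~\eqref{eq:hardy} for its neurons. This gives Eq.~\eqref{eq:koop}, which for $g=\sigma'$ gives regularity of the next Jacobian. The width never enters, because the norm of the diagonal operator $D_j$ is the maximum of the norms of its entries.

Taking $\phi=1$ shows that every such network has a margin on most noisy inputs.

\begin{corollary}\label{cor:margin}
For $f\in F(\beta,\Lambda)$, $x\in\R^{d_0}$, $a\in\R$, and $\rho,\tau>0$,
\[
P\big(|f(x+\tau X)-a|\le\rho\big)\le\Gamma_s^2\,(\rho/\tau)^{2s}.
\]
\end{corollary}

\subsection{Bound for well-conditioned weight matrices}\label{sec:upper}
\begin{theorem}[Second Main Theorem]\label{thm:upper}
Let $F=F(\beta,\Lambda)$, $n\ge3$, and $\Vert x_i\Vert\le1$ for all $i$. Put
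\[
\Gamma=(C\beta\Lambda)^{C2^L},\qquad r_n=\bigg(\frac{\log^{6L}n}{\tau^{2L}\,n}\bigg)^{1/(6L+2)}.
\]
Then, for all $\tau,\rho\in(0,1]$,
\[
\hat R_n(\mathbf x,F^\tau_\rho)\le\Gamma\,\frac{r_n}{\rho},\qquad
\hat R_n(\mathbf x,F^\tau_{\mathrm{mon}})\le\Gamma\Big(\frac{r_n}{\tau}\Big)^{2/5}.
\]
\end{theorem}

Example~\ref{ex:inv} and the choice $\rho=1$ give the bound~\eqref{eq:intro}.

\begin{remark}
For a label $y=\pm1$, the error probability under noise is
$P(yf(x+\tau X)\le0)=\frac{1+y}2-y\,P(f(x+\tau X)>0)$.
Thus the second bound controls the generalization gap of this error for every distribution on the unit ball \citep[Theorem 3.3]{mohri18}. The error does not change when $f$ is multiplied by a positive number. In the setting of Example~\ref{ex:inv}, the weights may therefore have arbitrary norms, and they enter the bound only through their condition numbers.
\end{remark}

\paragraph{Comparison to existing bounds}
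A $d\times d$ matrix of norm one satisfies $\cond(W)\le1/|\det W|$. So the determinant constraint of \citet{hashimoto24} implies a constraint on the condition number. The converse fails badly: a matrix with condition number $2$ can have determinant $2^{1-d}$.

Smoothing by itself gives a width-free bound for an arbitrary class $F$, but an exponential one. Indeed, $\E\,g(f(x+\tau X))=\E[g(f(\tau X))\,k_x(X)]$, where $k_x(y)=\exp(x\cdot y/\tau-\Vert x\Vert^2/(2\tau^2))$ and $\Vert k_x\Vert_2^2=\exp(\Vert x\Vert^2/\tau^2)$. The Cauchy--Schwarz inequality yields the standard kernel bound
\begin{equation}\label{eq:kernel}
\hat R_n(\mathbf x,F^\tau_{\mathrm{mon}})\le\frac1n\E\Big\Vert\sum_i\xi_ik_{x_i}\Big\Vert_2\le\frac{\exp(1/(2\tau^2))}{\sqrt n}.
\end{equation}

\subsection{Lower bounds for orthogonal and ill-conditioned weight matrices}\label{sec:lower}
\begin{theorem}[Third Main Theorem]\label{thm:lower}
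Let $\eta=((1-\alpha)/4)^L$ and $0<\tau\le\eta/8$. In each case below, there are $n$ and unit vectors $x_1,\dots,x_n$ such that $\hat R_n(\mathbf x,\Finv(\kappa)^\tau_1)\ge\eta/4$ and $n$ has the stated size.
\begin{itemize}
\item[(a)] If $\kappa=1$, then $n\ge(\eta^2/(2\tau^2))^L$.
\item[(b)] If $L\ge2$ and $1\le\kappa\le\infty$, then $n\ge\dfrac{\eta^2}{128\tau^2}\min\{\kappa^2,\,e^{1/(8\tau^2)}\}$.
\end{itemize}
\end{theorem}

In both cases the points are shattered with a constant gap. Let $N(\kappa,\tau)$ be the least $n_0$ such that $\hat R_n(\mathbf x,\Finv(\kappa)^\tau_1)\le\varepsilon$ for all $n\ge n_0$, all widths, and all samples in the unit ball.

\begin{corollary}\label{cor:tight}
Fix $L\ge2$, $\alpha\in(0,1)$, and $0<\varepsilon<\eta/4$. For each fixed $\kappa<\infty$, we have $N(\kappa,\tau)=\tau^{-2L+o(1)}$ as $\tau\to0$. Moreover, for all sufficiently small $\tau$ and uniformly in $1\le\kappa\le\infty$,
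\[
\log N(\kappa,\tau)\asymp\min\{\log(\kappa/\tau),\ \tau^{-2}\},
\]
with constants that depend only on $L$, $\alpha$, and $\varepsilon$.
\end{corollary}

\begin{remark}
Smoothing is necessary. For $\tau=0$, the construction in (a) shatters arbitrarily many points with orthogonal weights. Also, injectivity cannot replace surjectivity in Example~\ref{ex:inv}. For $\kappa=\infty$, the construction in (b) ignores half of the input coordinates. After deleting them, every hidden layer satisfies $W_j^*W_j=I$, and the lower bound is still exponential. Thus $\Vert W_j\Vert$ and $\det(W_j^*W_j)$ alone cannot give a width-free bound that is polynomial in $1/\tau$.
\end{remark}

\section{Application to efficient learning}\label{sec:learn}
Theorem~\ref{thm:koop} concerns the unsmoothed network. It bounds the noise sensitivity of $\operatorname{sign}f$, which has an algorithmic consequence.

\begin{corollary}\label{cor:learn}
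Fix $L,\beta,\Lambda$ and $\zeta>0$. Let $(x,y)$ have any distribution on $\R^d\times\{\pm1\}$, $d\ge2$, under which $x$ is standard Gaussian. For $0<\varepsilon<1/2$, there is an algorithm that uses $d^{O(\varepsilon^{-2-\zeta})}$ samples and time and, with probability at least $0.9$, returns a classifier whose error is at most
\[
\inf_{f\in F(\beta,\Lambda)}P(\operatorname{sign}f(x)\ne y)+\varepsilon .
\]
\end{corollary}

Halfspaces belong to this class, and they already have statistical query complexity $d^{\Omega(\varepsilon^{-2})}$ \citep{diakonikolas21}. So the exponent of $\varepsilon$ is optimal in that model, up to $\zeta$. For comparison, \citet{daniely23} showed under a cryptographic assumption that depth-3 ReLU networks under Gaussian inputs cannot be learned in fully polynomial time, even if the smallest singular values are at least $1/\mathrm{poly}(d)$.

\section{Conclusion and discussion}
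We proved that small condition numbers reduce the sample complexity of smoothed deep networks from exponential to polynomial in $1/\tau$, at every width, and we determined the degree of the polynomial. The same Koopman bound gives margins and efficient learning for unsmoothed networks.

The results are sharp at fixed depth and accuracy, and they have two quantitative limitations. First, the constants are doubly exponential in $L$. We do not know whether this is necessary. Second, the power of $n$ in Theorem~\ref{thm:upper} deteriorates with $L$, so the existing $n^{-1/2}$ bounds can be better for narrow networks. Whether a bound $\tau^{-O(L)}n^{-1/2}$ holds remains open.

\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{\Alph{theorem}}
\section*{Appendix}
\section{Proofs}\label{ap:proofs}

\subsection{Theorem~\ref{thm:koop} and Corollary~\ref{cor:margin}}
In the next three lemmas, $0<s<1/2$, $z:\R^d\to\R$ is $1$-Lipschitz, and $\phi:\R^d\to\R$ is bounded and measurable. Inside an expectation, a function written without an argument is evaluated at $X$. The substitution $v=r/\sqrt t$, integration by parts, and Jensen's inequality give
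\begin{equation}\label{eq:int}
s\int_0^\infty e^{-r/\sqrt t}\,t^{-1-s}\,dt=r^{-2s}\int_0^\infty v^{2s}e^{-v}\,dv\le r^{-2s}\qquad(r>0).
\end{equation}
The first lemma is the classical Davies--Gaffney estimate \citep{davies92}.

\begin{lemma}\label{lem:dg}
If $\psi$ is $t^{-1/2}$-Lipschitz, then $\Vert e^\psi P_t\phi\Vert_2\le e\,\Vert e^\psi\phi\Vert_2$.
\end{lemma}
\begin{proof}
By truncation and dominated convergence, we may assume that $\psi$ is bounded. For $u=P_r\phi$, Gaussian integration by parts gives
\[
\frac d{dr}\E[e^{2\psi}u^2]=-2\E\big[e^{2\psi}(\Vert\nabla u\Vert^2+2u\,\nabla\psi\cdot\nabla u)\big]\le\frac2t\,\E[e^{2\psi}u^2].
\]
Apply Gronwall's inequality on $0\le r\le t$.
\end{proof}

\begin{lemma}\label{lem:hardy}
If $\Vert\nabla z\Vert\ge1/\Lambda$ almost everywhere, then
\[
\big\Vert\,|z|^{-s}\phi\,\big\Vert_2\le(C_s\Lambda)^{3/(1-2s)}\big(\hs\phi+\hs{\phi\nabla z}\big).
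\]
\end{lemma}
\begin{proof}
Let $\theta\in(0,1)$, to be chosen later, and $M=4+\log(1/\theta)$. Fix $0<t\le1$ and put
\[
A=\{|z|\le\theta\sqrt t\},\qquad h=\sqrt{1-e^{-2t}},\qquad
\omega(x)=\E\Vert\nabla z(e^{-t}x+hY)-\nabla z(x)\Vert^2 .
\]
Note that $t/2\le h^2\le2t$.

\emph{Step 1: the probability of landing in $A$.}
By the Poincar\'e inequality in $Y$, for almost every $x$ we have
\[
z(e^{-t}x+hY)=P_tz(x)+h\,\nabla z(x)\cdot Y+Q,\qquad \E Q^2\le h^2\omega(x).
\]
The middle term is Gaussian with standard deviation at least $h/\Lambda$. If the left side lies in $[-\theta\sqrt t,\theta\sqrt t]$, then either $|Q|>\theta\sqrt t$ or the middle term lies in a fixed interval of length $4\theta\sqrt t$. Hence
\begin{equation}\label{eq:land}
P_t\one_A\le3\Lambda\theta+2\theta^{-2}\omega .
\end{equation}
We also have
\[
\phi(X)\big(\nabla z(X_t)-\nabla z(X)\big)=(\phi\nabla z)(X_t)-(\phi\nabla z)(X)-\big(\phi(X_t)-\phi(X)\big)\nabla z(X_t).
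\]
Thus $\E[\phi^2\omega]\le2G_t$, where $G_t=\cE_t(\phi)+\cE_t(\phi\nabla z)$.

\emph{Step 2: the mass of $\phi$ on $A$.}
Let $\phi_1=\phi\,\one_{\{|z|\le M\sqrt t\}}$ and $\phi_2=\phi-\phi_1$, so that
\[
\phi=(\phi-P_t\phi)+P_t\phi_1+P_t\phi_2 .
\]
Jensen's inequality gives $\Vert\phi-P_t\phi\Vert_2^2\le\cE_t(\phi)$. Jensen's inequality, self-adjointness, and Step 1 give
\[
\Vert\one_AP_t\phi_1\Vert_2^2\le\E[\phi_1^2\,P_t\one_A]\le3\Lambda\theta\,\E[\phi_1^2]+4\theta^{-2}G_t .
\]
Let $\psi=-|z|/\sqrt t$. Since $e^\psi\ge e^{-1}$ on $A$, Lemma~\ref{lem:dg} gives
\[
\Vert\one_AP_t\phi_2\Vert_2^2\le e^4\,\E[\phi_2^2e^{-2|z|/\sqrt t}]\le e^{4-M}\E[\phi^2e^{-|z|/\sqrt t}]=\theta\,\E[\phi^2e^{-|z|/\sqrt t}].
\]
Combining the three estimates, we obtain
\begin{equation}\label{eq:scale}
\E[\phi^2\one_{\{|z|\le\theta\sqrt t\}}]\le15\theta^{-2}G_t+9\Lambda\theta\,\E[\phi^2\one_{\{|z|\le M\sqrt t\}}]+3\theta\,\E[\phi^2e^{-|z|/\sqrt t}].
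\end{equation}

\emph{Step 3: integration over scales.}
Fix $t_0\in(0,1)$ and define the bounded function $w=\min\{|z|^{-2s},\theta^{-2s}t_0^{-s}\}$. Let $\mu$ be the measure $s\,t^{-1-s}dt$ on $(t_0,1)$, whose mass is below $t_0^{-s}$. Direct integration and Eq.~\eqref{eq:int} show that
\[
\int\one_{\{|z|\le\theta\sqrt t\}}\,d\mu\ge\theta^{2s}w-1,\qquad
\int\one_{\{|z|\le M\sqrt t\}}\,d\mu\le Mw,\qquad
\int e^{-|z|/\sqrt t}\,d\mu\le w .
\]
Integrating Eq.~\eqref{eq:scale} against $\mu$ therefore yields
\[
(\theta^{2s}-12\Lambda\theta M)\,\E[\phi^2w]\le15\theta^{-2}\big(\hs\phi^2+\hs{\phi\nabla z}^2\big).
\]
Since $2s<1$, the number $c_s=\sup_{0<\theta<1}\theta^{(1-2s)/2}(4+\log(1/\theta))$ is finite, and $c_s\ge4$. Choose $\theta=(24c_s\Lambda)^{-2/(1-2s)}$. Then $12\Lambda\theta M\le\theta^{2s}/2$, so
$\E[\phi^2w]\le30\theta^{-3}(\hs\phi^2+\hs{\phi\nabla z}^2)$.
Let $t_0\to0$ and use monotone convergence.
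\end{proof}

\begin{lemma}\label{lem:gate}
$\hs{\phi\,\one_{\{z\ge0\}}}^2\le\hs\phi^2+(2e/s)\,\big\Vert\,|z|^{-s}\phi\,\big\Vert_2^2$.
\end{lemma}
\begin{proof}
Let $\phi^+=|\phi|\one_{\{z\ge0\}}$ and $\phi^-=|\phi|\one_{\{z<0\}}$. On the event that exactly one of $z(X)$ and $z(X_t)$ is nonnegative, we use $a^2\le(a-b)^2+2|ab|$. By exchangeability,
\[
\cE_t(\phi\,\one_{\{z\ge0\}})\le\cE_t(\phi)+4\,\E[\phi^+P_t\phi^-].
\]
With $\psi=z/\sqrt t$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:dg} give
\[
\E[\phi^+P_t\phi^-]\le e\,\Vert e^{-\psi}\phi^+\Vert_2\Vert e^{\psi}\phi^-\Vert_2\le\frac e2\,\E[\phi^2e^{-2|z|/\sqrt t}].
\]
Integrate against $t^{-1-s}dt$ and apply Eq.~\eqref{eq:int}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:koop}]
Coordinatewise truncation does not increase the $H^s$ norm. By Fatou's lemma, it suffices to consider bounded $\phi$ and $\Phi$.

We construct numbers $M_j\ge1$ such that multiplication by $J_j$, and by $J_j^*$, increases the $H^s$ norm of a bounded vector-valued function by a factor of at most $M_j$. Since $J_1=W_1$, we can take $M_1=1$.

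Suppose that $M_j$ is given, and let $z=z_{j,k}$. This function is $1$-Lipschitz by Assumption~\ref{as:1}. With $e_k$ the $k$th coordinate vector, $\phi\nabla z=J_j^*(\phi e_k)$, so $\hs{\phi\nabla z}\le M_j\hs\phi$. By Assumption~\ref{as:2}, we can apply Lemma~\ref{lem:hardy} and then Lemma~\ref{lem:gate} to $z-a$. For some $B_0=(C_s\Lambda)^{3/(1-2s)}\ge1$ and all $a\in\R$, we obtain
\begin{equation}\label{eq:step}
\big\Vert\,|z-a|^{-s}\phi\,\big\Vert_2\le B_0M_j\hs\phi,\qquad
\hs{\phi\,\one_{\{z\ge a\}}}\le B_0M_j\hs\phi .
\end{equation}
The case $\phi=1$ shows that the level sets of $z$ are null. Outside a countable set, a function of bounded variation satisfies $g(u)=g(-\infty)+\int\one_{\{u\ge a\}}\,d\nu(a)$ for a signed measure with $|\nu|(\R)\le V(g)$. Minkowski's integral inequality now gives
\begin{equation}\label{eq:step2}
\hs{K_{z,\phi}\,g}\le B_0M_j\hs\phi\Vert g\Vert_{BV}.
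\end{equation}
Take $g=\sigma'_{j,k}$, for which $\Vert g\Vert_{BV}\le2\beta$, and sum the squares over $k$. It follows that multiplication by $D_j=D_j^*$ has norm at most $BM_j$, where $B=2\beta B_0$. By Eq.~\eqref{eq:chain}, we can take $M_{j+1}=BM_j^2$.

Hence $BM_j=B^{2^{j-1}}\le B^{2^L}\le\Gamma_s$ for $j\le L+1$. The three claims follow from Eq.~\eqref{eq:step2}, Eq.~\eqref{eq:step}, and the defining property of $M_j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
Replace each activation function $\sigma$ by $\sigma(\tau\,\cdot)/\tau$ and adjust the biases. This shows that the maps $y\mapsto z_j(x+\tau y)/\tau$ form a network in $F(\beta,\Lambda)$, with Jacobians $J_j(x+\tau y)$. We call it the network \emph{rescaled at} $x$. Apply Eq.~\eqref{eq:hardy} to its output with $\phi=1$, and use Markov's inequality.
\end{proof}

\subsection{Theorem~\ref{thm:upper}}
Fix $0<\delta\le1$. Let $\cZ_j$ be the set of scalar networks~\eqref{eq:nn} with $j$ hidden layers and zero biases that satisfy Assumption~\ref{as:1}, and whose activation functions vanish at $0$ and are linear on $[-\delta,\delta]$. Assumption~\ref{as:2} is not required. The set $\cZ_0$ consists of the linear functionals of norm at most one. Each $\cZ_j$ is symmetric, and all layers of its networks have norm at most one on the unit ball.

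We first bound the complexity of $\cZ_L$, and then use Theorem~\ref{thm:koop} to approximate by $\cZ_L$. The first step uses that few neurons leave the linear range on any input, as in the one-hidden-layer bounds of \citet{awasthi24} and \citet{li26}. The passage from Rademacher complexity to $\ell^\infty$ nets and back follows \citet{srebro10}.

Recall that a subset of $\R^m$ shatters a set $I$ of coordinates at scale $\lambda$ if there are levels $(a_i)_{i\in I}$ such that, for each sign pattern $(\xi_i)$, some member $v$ satisfies $\xi_i(v_i-a_i)\ge\lambda$ on $I$. We use the following result of \citet{alon97}. Let $0<\lambda\le1$ and $p\ge1$. If a subset of $[-1,1]^m$ shatters no more than $p$ coordinates at scale $\lambda/4$, then it has a $\lambda$-net in $\ell^\infty$ of log-cardinality at most $Cp\log^2(2m/\lambda)$.

\begin{lemma}\label{lem:sparse}
Let $n\ge3$ and $A_j=(C\beta\delta^{-1}\log^3n)^j$. For any $m\le n$ points $x_i$ of the unit ball,
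\[
\E\sup_{z\in\cZ_j}\sum_{i=1}^m\xi_iz(x_i)\le A_j\sqrt m .
\]
\end{lemma}
\begin{proof}
The case $j=0$ is $\E\Vert\sum_i\xi_ix_i\Vert\le\sqrt m$. Assume the claim for $j-1$, write $A=A_{j-1}$, and fix the points. If $\cZ_{j-1}$ shatters $p$ of them at scale $\lambda$, then $p\lambda\le A\sqrt p$, so $p\le A^2/\lambda^2$. Put
\[
\cT=\big\{\big((z(x_i)-a)_+\big)_{i\le m}: z\in\cZ_{j-1},\ 0\le a\le1\big\}.
\]
We apply the result above and discretize $a$. For $1/n\le\lambda\le1$, this gives a $\lambda/2$-net of $\cT$ in $\ell^\infty$ of log-cardinality at most $CA^2\lambda^{-2}\log^2n$. Hence every subset of $\cT$ contains a $\lambda$-net of itself that obeys the same bound.

Let $\cT_N$ consist of the members of $\cT$ with at most $N$ nonzero coordinates. Take such nets inside $\cT_N$ for $\lambda=2^{-l}$, $0\le l\le\lfloor\log_2n\rfloor$, starting with $\{0\}$. Write $v\in\cT_N$ as the sum of the differences of its successive approximations, plus a remainder of $\ell^1$ norm at most $2$. The difference at scale $\lambda$ has Euclidean norm at most $3\lambda\sqrt{2N}$. By the maximal inequality for finitely many Rademacher sums, each scale contributes at most $CA\sqrt N\log n$ to the expected supremum. Thus $\E\sup_{v\in\cT_N}|\xi\cdot v|\le CA\sqrt N\log^2n$. Summing over $N=1,2,4,\dots$ up to $2n$, we get
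\[
\E\,\Xi\le CA\log^3n,\qquad\text{where}\quad\Xi=\sup_{v\in\cT}\frac{|\xi\cdot v|}{\sqrt{\max\{1,|\operatorname{supp}v|\}}}.
\]

Consider a network in $\cZ_j$. Each $\pm z_{j,k}$ belongs to $\cZ_{j-1}$. Its activation functions have the form
\[
\sigma_{j,k}(u)=c_ku+\int(u-a)_+\,d\nu_k^+(a)+\int(-u-a)_+\,d\nu_k^-(a),
\]
where $|c_k|\le1$ and the signed measures $\nu_k^\pm$ on $[\delta,\infty)$ have combined total variation at most $\beta$. Values $a>1$ do not contribute on the unit ball. With $N_k=|\{i:|z_{j,k}(x_i)|>\delta\}|$, it follows that
\[
\Big|\sum_i\xi_i\sigma_{j,k}(z_{j,k}(x_i))\Big|\le\Big|\sum_i\xi_iz_{j,k}(x_i)\Big|+\beta\,\Xi\sqrt{N_k}.
\]
Since $\Vert z_j(x_i)\Vert\le1$, we have $\sum_kN_k\le m/\delta^2$. Also, $v\cdot z_j\in\cZ_{j-1}$ for every unit vector $v$. Taking the Euclidean norm over $k$, and then the supremum over networks, gives
\[
\sup_{z\in\cZ_j}\sum_i\xi_iz(x_i)\le\sup_{z\in\cZ_{j-1}}\sum_i\xi_iz(x_i)+\beta\,\Xi\,\frac{\sqrt m}\delta .
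\]
The expectation of the right side is at most $A\sqrt m\,(1+C\beta\delta^{-1}\log^3n)$, which closes the induction.
\end{proof}

\begin{lemma}\label{lem:approx}
For each $f\in F(\beta,\Lambda)$ there is a random network $\tilde f_X\in\cZ_L$, determined by $f$ and $X$, such that for all $\Vert x\Vert\le1$,
\[
\E\big|f(x+\tau X)-f(\tau X)-\tilde f_X(x)\big|\le L\beta\,\Gamma_{1/3}^2\,(\delta/\tau)^{1/3}.
\]
\end{lemma}
\begin{proof}
Let $s=1/3$, and put
\[
z^0_j=z_j(\tau X),\qquad \Delta_j=z_j(x+\tau X)-z_j^0,\qquad
\psi_{j,k}(u)=\sigma_{j,k}(z^0_{j,k}+u)-\sigma_{j,k}(z^0_{j,k}).
\]
Then $\Delta_1=W_1x$ and $\Delta_{j+1}=W_{j+1}\psi_j(\Delta_j)$. Define $\tilde\psi_{j,k}$ by $\tilde\psi_{j,k}(0)=0$, with derivative $\psi'_{j,k}(0)$ on $[-\delta,\delta)$ and $\psi'_{j,k}$ elsewhere. This does not increase the variation of the derivative, so $\tilde\psi_{j,k}\in\cS(\beta)$. Let $\tilde f_X\in\cZ_L$ have the weights $W_j$ and the activation functions $\tilde\psi_{j,k}$. It does not depend on $x$. Its layers are $1$-Lipschitz, so
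\begin{equation}\label{eq:tele}
|\Delta_{L+1}-\tilde f_X(x)|\le\sum_{j=1}^L\Vert\psi_j(\Delta_j)-\tilde\psi_j(\Delta_j)\Vert .
\end{equation}

Fix $j$, and let $\nu_k$ be the total variation measure of $\sigma'_{j,k}$, which has mass at most $\beta$. The derivatives of $\psi_{j,k}$ and $\tilde\psi_{j,k}$ differ by at most $\nu_k([z^0_{j,k}-\delta,z^0_{j,k}+\delta])$. Therefore
\[
|\psi_{j,k}(u)-\tilde\psi_{j,k}(u)|^2\le\beta u^2\int\one_{\{|z^0_{j,k}-a|\le\delta\}}\,d\nu_k(a).
\]
We regard $\Delta_{j,k}$ as a function of $X$ and use it as the weight $\phi$ in Eq.~\eqref{eq:hardy}, for the network rescaled at $0$. This gives
\[
\E\big[\Delta_{j,k}^2\one_{\{|z^0_{j,k}-a|\le\delta\}}\big]\le(\delta/\tau)^{2s}\,\Gamma_s^2\hs{\Delta_{j,k}}^2 .
\]
Integrating over $a$ and summing over $k$, we find
\[
\E\Vert\psi_j(\Delta_j)-\tilde\psi_j(\Delta_j)\Vert^2\le\beta^2(\delta/\tau)^{2s}\,\Gamma_s^2\hs{\Delta_j}^2 .
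\]
By Fubini's theorem, $\Delta_j=\int_0^1J_j(rx+\tau X)\,x\,dr$ almost surely. Apply Eq.~\eqref{eq:jac} to the network rescaled at $rx$, with the constant function $\Phi=x$. Minkowski's integral inequality gives $\hs{\Delta_j}\le\Gamma_s$. The lemma follows from Eq.~\eqref{eq:tele}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The smoothed models take values in $[0,1]$, so we may assume $r_n\le1$. Put $\delta=\tau r_n^3$. The ramp $g_\rho$ is $1/\rho$-Lipschitz. By Lemma~\ref{lem:approx}, each member of $F^\tau_\rho$ is within $L\beta\Gamma_{1/3}^2r_n/\rho$ of
\[
x\mapsto\E\,g_\rho\big(f(\tau X)+\tilde f_X(x)\big)
\]
at every point of the unit ball. This function is an average of functions $g_\rho(a+z(x))$ with $a\in\R$ and $z\in\cZ_L$. Since $|z|\le1$ and $g_\rho$ is constant on each side of $[0,1]$, we may clip $a$ to $[-1,2]$. Averaging does not increase the Rademacher complexity. The contraction inequality \citep[Lemma 5.7]{mohri18} and Lemma~\ref{lem:sparse} give
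\[
\hat R_n(\mathbf x,F^\tau_\rho)\le\frac1\rho\Big(L\beta\Gamma_{1/3}^2\,r_n+\frac{A_L+2}{\sqrt n}\Big).
\]
Since $r_n^{3L+1}=\tau^{-L}n^{-1/2}\log^{3L}n$, we have $A_L/\sqrt n=(C\beta)^Lr_n$. As $A_L\ge1$, the first bound follows.

For the second bound, we may assume $r_n\le\tau$. The class $F$ is closed under adding constants, and the level sets of its members are null. Hence, on the sample, $F^\tau_{\mathrm{mon}}$ lies in the closed convex hull of the functions $x\mapsto P(f(x+\tau X)>0)$ with $f\in F$. By Corollary~\ref{cor:margin}, each of them is within $\Gamma_{1/3}^2(\rho/\tau)^{2/3}$ of a member of $F^\tau_\rho$. Choose $\rho=\tau(r_n/\tau)^{3/5}$, so that $r_n/\rho=(\rho/\tau)^{2/3}=(r_n/\tau)^{2/5}$, and apply the first bound.
\end{proof}

\subsection{Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}}
The constructions use that an entrywise kink can turn an orthogonal matrix into a matrix of large norm. This observation underlies the one-hidden-layer lower bound of \citet{vardi22}.

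\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c=(1-\alpha)/2$, so that $\sigma(u)=(1-c)u+c|u|$ and $\eta=(c/2)^L$. For a power of two $m$, let $H$ be the orthogonal Sylvester--Hadamard matrix. Its entries are $\pm m^{-1/2}$, and its first column is positive. For $y\in\R^m$, define
\[
q(y)=m^{-1/2}\sum_{k=1}^m\sigma((Hy)_k)=(1-c)y_1+c\,m^{-1/2}\sum_{k=1}^m|(Hy)_k| .
\]
This function is convex and $1$-Lipschitz, $q(0)=0$, and $q(\mu e_i)\ge c\mu$ for $\mu\ge0$.

We take $x_i=e_i\in\R^{2n}$ for $i\le n$. For each $S\subseteq\{1,\dots,n\}$, we construct a network whose smoothed model is at least $3\eta/4$ at $e_i$ for $i\in S$, and at most $\eta/4$ for $i\notin S$, in case (a). In case (b) the two values are $13\eta/8$ and $3\eta/8$. Choosing $S=\{i:\xi_i=1\}$ shows that $\hat R_n$ is at least half of the gap, hence at least $\eta/4$.

(a) Let $m$ be the largest power of two with $\tau\sqrt m\le\eta$, and let $n=m^L$. Consider the complete $m$-ary tree of height $L$. The value of leaf $i$ is the $i$th input coordinate if $i\in S$, and the $(n+i)$th otherwise. The value of a node of height $j$ is $q(y)-t_j$, where $y$ lists the values of its children. The constant $t_j$ makes this value have mean zero on the input $\tau X$. Let $f$ be the value of the root.

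This is an orthogonal network of width $2n$. Indeed, take $W_j=B_jO_j$. The matrix $O_1$ permutes the leaves into the first $n$ coordinates. For $j\ge2$, $O_j$ is an orthogonal matrix whose first $m^{L-j+1}$ rows are the normalized indicators of consecutive blocks of $m$ coordinates. The matrix $B_j$ applies $H$ to each of the first $m^{L-j}$ blocks and fixes the other coordinates. The output vector is the normalized indicator of the first block, and the biases supply the $t_j$.

Every node is a $1$-Lipschitz function of the input, so its variance on any input $x+\tau X$ is at most $\tau^2$. On the input $\tau X$ the children are centered, so $t_j=\E\,q(y)\le\E\Vert y\Vert\le\tau\sqrt m$.

Now use the input $e_i+\tau X$. If $i\notin S$, the root has mean zero. If $i\in S$, let $\mu_j$ be the mean of the ancestor of leaf $i$ at height $j$, with $\mu_0=1$. All nodes off this path have mean zero. By Jensen's inequality and induction,
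\[
\mu_j\ge c\mu_{j-1}-\tau\sqrt m\ge2(c/2)^j-(c/2)^L\ge(c/2)^j .
\]
So the root has mean at least $\eta$. Finally, $|\E g_1(f)-g_1(\E f)|\le\tau\le\eta/4$, which gives the two values.

(b) First suppose that there are two hidden layers. Let $n=m$ be the largest power of two with
\[
\tau\sqrt m\le(\eta/8)\min\{\kappa,\,e^{1/(16\tau^2)}\}.
\]
Write the input as $(v,v')\in\R^m\times\R^m$. Put $t_k=1/2$ for $k\in S$ and $t_k=3/2$ otherwise, and define
\[
z_k^\pm=\frac{\pm(v_k-t_k)+v_k'/\kappa}{\sqrt2},\qquad
y_k=\frac{\sigma(z_k^+)+\alpha\sigma(z_k^-)}{\sqrt{1+\alpha^2}},\qquad f=q(y).
\]
The first weight matrix has singular values $1$ and $1/\kappa$. The map from $(\sigma(z^+),\sigma(z^-))$ to $Hy$ has orthonormal rows, so it extends to an orthogonal second weight matrix. Hence $f\in\Finv(\kappa)$.

Since $\sigma(u)+\alpha\sigma(-u)=(1-\alpha^2)u_+$, we have
\[
|y_k-c'(v_k-t_k)_+|\le|v'_k|/\kappa,\qquad c'=\frac{1-\alpha^2}{\sqrt{2(1+\alpha^2)}}\in[c,1].
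\]
A standard Gaussian variable $X_1$ satisfies $\E(\tau X_1-1/2)_+^2\le\tau^2e^{-1/(8\tau^2)}$. Thus, on the input $e_i+\tau X$,
\[
\E\big\Vert y-\tfrac{c'}2\one_{\{i\in S\}}e_i\big\Vert\le\tau+\tau\sqrt m\,e^{-1/(16\tau^2)}+\tau\sqrt m/\kappa\le3\eta/8 .
\]
The function $g_1\circ q$ is $1$-Lipschitz and vanishes at $0$. At $c'e_i/2$ it is at least $c^2/2$, and $c^2/2\ge2\eta$ for every $L\ge2$. This gives the two values.

For $L>2$, prepend $L-2$ layers with identity weights. Add a constant $T$ to every coordinate before them and subtract it after them. On any given input these layers act as the identity once $T$ is large. By dominated convergence, the smoothed models converge to those above as $T\to\infty$, so the lower bound on $\hat R_n$ persists.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Theorem~\ref{thm:upper} and Example~\ref{ex:inv} give $\hat R_n\le\varepsilon$ whenever $n\ge3$ and
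\[
n/\log^{6L}n\ge(\Gamma/\varepsilon)^{6L+2}\tau^{-2L},\qquad\Gamma=(C\kappa\alpha^{-L})^{C2^L}.
\]
For fixed $\kappa$, this gives $N\le\tau^{-2L+o(1)}$, and Theorem~\ref{thm:lower}(a) gives the reverse bound because $\Finv(1)\subseteq\Finv(\kappa)$. The same display gives $\log N=O(\log(\kappa/\tau))$, and Eq.~\eqref{eq:kernel} gives $\log N=O(\tau^{-2})$. For small $\tau$, Theorem~\ref{thm:lower}(b) gives $\log N\ge\min\{\log(\kappa/\tau),\tau^{-2}/8\}$.
\end{proof}

\subsection{Corollary~\ref{cor:learn}}
We use the $L^1$ regression theorem of \citet{kalai08}. If every classifier in a class is within $\varepsilon$ in $L^1$ of a polynomial of degree $p$, then the class can be agnostically learned with excess error $O(\varepsilon)$ in time $\mathrm{poly}(d^p,1/\varepsilon)$. We pass from noise sensitivity to $L^1$ approximation as in \citet{pesenti26}.

\begin{proof}
Choose $s<1/2$ with $1/s<2+\zeta$, and let $\chi=\one_{\{f\ge0\}}$. Eq.~\eqref{eq:koop} with $\phi=1$ gives $\hs\chi\le2\Gamma_s$. The Hermite expansion shows that $\cE_t(\chi)$ is nondecreasing in $t$. Restricting the integral in the norm to $[t,2t]$, we get $\cE_t(\chi)\le12\Gamma_s^2t^s$ for $t\le1/2$.

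Take $t=(\varepsilon/(12\Gamma_s^2))^{1/s}$. Since $\chi$ is an indicator, $\E|\chi-P_t\chi|\le\cE_t(\chi)\le\varepsilon$. The Hermite truncation of $P_t\chi$ at degree $p$ has $L^2$ error at most $e^{-pt}$. Thus degree $p=\lceil t^{-1}\log(1/\varepsilon)\rceil=O(\varepsilon^{-2-\zeta})$ gives $L^1$ error at most $2\varepsilon$. Apply the regression theorem and rescale $\varepsilon$ by a constant.
\end{proof}

\section{Details of Example~\ref{ex:res}}\label{ap:ex}
The MaxMin map $(u,v)\mapsto(\max\{u,v\},\min\{u,v\})$ equals $H\circ(\mathrm{id},|\cdot|)\circ H$, where $H$ is the orthogonal $2\times2$ Hadamard matrix. We absorb the factors $H$ into the weights. The activation functions then lie in $\cS(2)$, and every $D_j$ is orthogonal. Hence all neurons have gradients of norm one.

For the residual network, let $h_0=x$ and $h_j=h_{j-1}+V_j(U_jh_{j-1}+b_j)_+$, and let $u$ be the output vector. Put $z_j=2^{-j}(h_{j-1},\,U_jh_{j-1}+b_j)$. Apply the identity to the first group of coordinates and the ReLU to the second. This has the form~\eqref{eq:nn} with
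\[
W_1=\frac12\begin{pmatrix}I\\U_1\end{pmatrix},\qquad
W_{j+1}=\frac12\begin{pmatrix}I\\U_{j+1}\end{pmatrix}\begin{pmatrix}I&V_j\end{pmatrix}\quad(j<L),\qquad
W_{L+1}=\frac12u^*\begin{pmatrix}I&V_L\end{pmatrix},
\]
all of norm at most one. The Jacobian of each block has smallest singular value at least $1-q$. Hence every neuron has a gradient of norm at least $2^{-L-1}r(1-q)^L$.

\end{document}
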